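# The number of projective transformations needed for convex feasibility problems with positive-definite constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chubanov's projective algorithm turns each valid inequality supplied by its basic procedure into a projective transformation of a spectraplex. We ask how many inequalities are needed if the transformations may be chosen freely, using all inequalities seen so far. Suppose that some solution of trace one has minimum eigenvalue at least $\delta$, where $\delta$ is small. For one variable matrix of order $n$ and inequalities with right-hand side $c/n$, the answer is $(1+o(1))\,n\ln(1/\delta)/(c-1-\ln c)$. Thus the determinant is an asymptotically optimal potential function, including the constant. For the simplex the answer is $\Theta(n^2\ln\ln(1/\delta))$. For every other product of positive semidefinite cones we determine it up to an absolute constant factor.

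## 1 Introduction

This paper determines how much a scaling algorithm for positive definite systems can gain from the valid inequalities it generates. Our starting point is the algorithm of Chubanov [1]. Its basic procedure returns either a solution or an inequality $\langle y,x\rangle\le\varepsilon$ satisfied by all solutions of trace one. The inequality induces a projective transformation, which multiplies the determinant of every such solution by at least $3/2$. If the variable matrices have total order $n$ and some solution of trace one has minimum eigenvalue at least $\delta$, then $O(n\ln(1/\delta))$ transformations suffice.

Projective transformations combined with a potential function go back to Karmarkar [2]. The alternation of a basic procedure and a scaling was developed by Chubanov [3] for linear systems, and was extended to symmetric cones by Peña and Soheili [4], Lourenço et al. [5], and Kanoh and Yoshise [6]. In these scaling algorithms, the next transformation is built from the latest output of the basic procedure alone. One could instead remember all the inequalities and choose an arbitrary transformation, as a cutting-plane method would. We have not found in the literature either a lower bound for such algorithms or the question of whether they do better.

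The answer depends on the cone. For a single matrix variable they do no better, even in the leading constant, once the step length in [1] is suitably chosen. For scalar variables the dependence on $\ln(1/\delta)$ improves exponentially. In the general case, $n$ has to be replaced by the total order $N$ of the non-scalar variables: for $N>0$ and small $\delta$, the optimal number of inequalities is
$$\Theta\left(\frac{N\ln(1/\delta)}{\ln(1/(N\varepsilon))}\right).$$

The closest lower bounds known to us concern geodesically convex optimization. Hamilton and Moitra [7] used volume growth in the hyperbolic plane to keep many candidate solutions alive. Criscitiello and Boumal [8] proved a lower bound for a cutting-plane game in hyperbolic space, which leaves a gap of about the dimension to the upper bound. We also maintain a large set of candidates. The exact constant comes from taking candidates of intermediate rank and making their set shrink at the same rate in almost all directions.

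Our upper bound for the simplex follows the balanced-point method of Chen, Li and Yannakakis [9] for contractions in the maximum norm. For mixed problems we combine that method with the determinant and with multiplicative weights [10]. The lower bound for the simplex is a density-increment argument of the kind used in communication complexity [11].

We count calls of the basic procedure and treat it as a black box. The lower bounds therefore do not apply to algorithms that use the equations in other ways, such as interior-point methods, and we make no claim of a better running time.

## 2 Projective transformations and scaling rules

Let $K=\mathbb S^{n_1}_+\times\dots\times\mathbb S^{n_l}_+$. We write its elements as block-diagonal matrices of order $n=\sum_s n_s\ge2$. Let $N$ be the sum of those $n_s$ which are at least $2$, and let $k=n-N$ be the number of scalar variables. We use the trace inner product and the Frobenius norm $\|\cdot\|$. The spectraplex is $\Delta=\{x\in K:\operatorname{tr}x=1\}$, and the problem is
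$$Ax=0,\qquad x\in\operatorname{int}K.$$

A *scaling* is a nonsingular block-diagonal matrix $G$. It induces the projective transformation
$$F_G(x)=\frac{GxG^T}{\operatorname{tr}(GxG^T)}$$
of $\Delta$. The transformations in [1] correspond to $G=(I+y)^{1/2}$.

Fix $\varepsilon>0$. Given $G$, a *basic procedure* returns either a solution or an *answer* $y\in\Delta$ such that $\langle y,F_G(x)\rangle\le\varepsilon$ for all solutions $x$. If $\varepsilon\ge1/n$, the answer $I/n$ is always allowed. We therefore assume
$$\varepsilon=c/n,\qquad 0<c<1.$$
In [1], $c=\ln(4/3)$.

A *scaling rule* is an arbitrary function that chooses $G_t$ from the previous answers $y_1,\dots,y_{t-1}$. A *run* of length $T$ is a sequence $G_1,y_1,\dots,G_T,y_T$ in which $y_t\in\Delta$ and the $G_t$ obey the rule. A point $x\in K$ is *consistent* with the run if
$$\langle y_t,G_txG_t^T\rangle\le\varepsilon\operatorname{tr}(G_txG_t^T),\qquad t=1,\dots,T.\tag{1}$$
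The consistent points form a closed convex cone. For $y_t=vv^T$ and $x=XX^T$, inequality (1) reads
$$\|v^TG_tX\|^2\le\varepsilon\|G_tX\|^2.\tag{2}$$

Define $T(K,\varepsilon,\delta)$ as the minimum, over all scaling rules, of the greatest length of a run consistent with some $x\in\Delta$ with $\lambda_{\min}(x)\ge\delta$. After one more call, an optimal rule has either a solution or a proof that no such $x$ is feasible. Conversely, if a positive definite $x$ is consistent with a run, all answers in the run are allowed for the problem with $\ker A=\mathbb Rx$.

The abstract algorithm of [1] assumes a lower bound on the potential rather than on the minimum eigenvalue. Accordingly, we define $T_{\det}(K,\varepsilon,\Lambda)$ in the same way, with the condition $\det(nx)\ge\exp(-\Lambda)$. In the notation of [1], $\Lambda=\ln(U^+/U^-)$.

Put
$$\kappa(c)=c-1-\ln c\quad(0<c\le1),\qquad \kappa(c)=0\quad(c>1).$$
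The following lemma is the argument of [1] with an optimized step. A similar estimate with a free step length is Proposition 2 of [4].

**Lemma 1.** $T_{\det}(K,c/n,\Lambda)\le\Lambda/\kappa(c)$ and $T(K,c/n,\delta)\le n\ln(1/(n\delta))/\kappa(c)$.

**Proof.** Let $\sigma=1/c-1$, $G_1=I$ and $G_{t+1}=(I+\sigma y_t)^{1/2}G_t$. For a consistent positive definite $x\in\Delta$, put $x_t=F_{G_t}(x)$. Then
$$\frac{\det x_{t+1}}{\det x_t}=\frac{\det(I+\sigma y_t)}{(1+\sigma\langle y_t,x_t\rangle)^n}\ge(1+\sigma)\exp(-\sigma c)=\exp\kappa(c).$$
Since $\det(nx_t)\le1$, the first bound follows. The second follows from $\det(nx)\ge(n\delta)^n$. ∎

In the lower bounds we fix a rule and construct the answers ourselves. Volumes of subsets of a unit ball are measured relative to that ball. We often use the following consequence of Fubini's theorem, which we call *averaging*: if every point of a set passes a random test with probability at least $p$, then some fixed test is passed by at least a fraction $p$ of the set.

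## 3 Optimality of the potential function

The number $\kappa(c)$ also measures how likely a random rank-one inequality is to be valid. Put
$$\zeta(d,r)=\frac{2r}{d}+\frac{5\ln r}{r}.$$

**Lemma 2.** Let $r$ be even, $2\le r\le d/2$, and $c>0$. Let $B$ be a $d\times r$ matrix and let $u$ be uniformly distributed on the unit sphere of $\mathbb R^d$. Then
$$\Pr\left[\|u^TB\|^2\le\frac cd\|B\|^2\right]\ge\exp\left(-\frac r2\big(\kappa(c)+\zeta(d,r)\big)\right).$$

**Proof.** We may assume $c\le1$. Take an $r$-dimensional subspace containing the columns of $B$. The projection of $u$ onto it is $\sqrt\beta\,w$, where $w$ is uniform on its unit sphere. The variable $\beta$ is independent of $w$ and has the beta distribution with parameters $a=r/2$ and $a'=(d-r)/2\ge1$.

Every orthonormal basis of the subspace contains a vector $w$ with $\|w^TB\|^2\le\|B\|^2/r$. Considering a random basis, we see that this event has probability at least $1/r$. It suffices that, in addition, $\beta\le z:=cr/d$. We have
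$$\Pr[\beta\le z]\ge\frac{\Gamma(a+a')}{\Gamma(a)\Gamma(a')}\cdot\frac{z^a}{a}(1-z)^{a'-1}\ge\frac{(a'z)^a}{a!}(1-z)^{a'}.$$
Here
$$a'z=ac(1-r/d)\ge ac\exp(-2r/d),\qquad (1-z)^{a'}\ge\exp\left(-\frac{a'z}{1-z}\right)\ge\exp(-ac).$$
Using $a!\le a^{a+1/2}\exp(1-a)$, we find that the probability in the lemma is at least
$$\exp\big(-a\kappa(c)-2ar/d-1-\ln(r\sqrt a)\big).$$
It remains to note that $1+\ln(r\sqrt a)\le\frac52\ln r$. ∎

**Theorem 1.** Let $r$ be even and $2\le r\le n/2$. For all $0<c<1$ and $\Lambda\ge0$,
$$\frac{\Lambda}{\kappa(c)+\zeta(n,r)}-1\le T_{\det}(\mathbb S^n_+,c/n,\Lambda)\le\frac{\Lambda}{\kappa(c)}.$$
A suitable $r$ gives $\zeta(n,r)=O(\sqrt{\ln n/n})$.

**Proof.** The upper bound is Lemma 1. For the lower bound, let $S$ be the set of matrices $X$ in the unit ball of $\mathbb R^{n\times r}$ for which $XX^T$ is consistent with the run so far. Apply Lemma 2 to $B=G_tX$. By (2) and averaging, we can choose rank-one answers so that after $T$ of them the volume of $S$ is at least
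$$\exp\left(-\frac{rT}2\big(\kappa(c)+\zeta(n,r)\big)\right).$$

Since $S$ has positive volume, the mean of $XX^T$ over $S$ is positive definite. It is also consistent. Hence a maximizer $x$ of the determinant over the consistent points of $\Delta$ is positive definite. The optimality condition gives $\langle x^{-1},z\rangle\le n\operatorname{tr}z$ for every consistent $z$. Thus $S$ lies in the ellipsoid
$$\{X:\operatorname{tr}(X^T(nx)^{-1}X)\le1\},$$
whose relative volume is $\det(nx)^{r/2}$. Therefore
$$\det(nx)\ge\exp\big(-T(\kappa(c)+\zeta(n,r))\big).$$
Take $T=\lfloor\Lambda/(\kappa(c)+\zeta(n,r))\rfloor$. For the last assertion, take $r$ of order $\sqrt{n\ln n}$. ∎

## 4 Lower bound in terms of the minimum eigenvalue

Theorem 1 does not yet account for the factor $n$ in $n\ln(1/\delta)$, because the determinant of the point constructed there may be small owing to a single eigenvalue. To spread the loss over all eigenvalues, we divide the directions into groups and choose a group for each answer. A scaling rule can make some groups expensive. The next lemma shows that it gains nothing by doing so.

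**Lemma 3.** Let $\pi_1,\dots,\pi_q>0$ have arithmetic mean $\bar\pi$, and let $c_1,\dots,c_q>0$ have harmonic mean $\bar c$. Then $\pi_b\kappa(c_b)\le\bar\pi\kappa(\bar c)$ for some $b$.

**Proof.** This is clear if some $c_b\ge1$. Otherwise consider $f(u)=\kappa(1/u)$ for $u>1$. We have
$$0<f\le\frac{(u-1)^2}{u},\qquad f'=\frac{u-1}{u^2},\qquad f''=\frac{2-u}{u^3}\le\frac1{u^3}.$$
So $ff''\le(f')^2$, and $\ln f$ is concave. The geometric mean of the $\kappa(c_b)$ is therefore at most $\kappa(\bar c)$, and that of the $\pi_b$ is at most $\bar\pi$. ∎

In this section $K=\mathbb S^n_+$, $c$ is fixed, and $n$ is large. All asymptotic estimates depend only on $c$ and $n$. Set
$$q=\lfloor n^{1/8}\rfloor,\quad r=2\lfloor n^{1/4}\rfloor,\quad R=qr,\quad j=\left\lfloor\frac{n-R}{q+1}\right\rfloor,\quad E=\lceil n^{5/4}\rceil,\quad\alpha=n^{-3/2}.$$
Then $qj=(1-o(1))n$.

For $Z\in\mathbb R^{(n-R)\times R}$, put $X(Z)=\binom{I}{Z}\in\mathbb R^{n\times R}$. We call $Z$ consistent if $X(Z)X(Z)^T$ is. For a positive definite matrix $Q$ of order $n-R$, put
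$$\mathcal E(\bar Z,Q)=\{Z:\|Q^{1/2}(Z-\bar Z)\|\le q\},\qquad\Phi(Q)=\frac1\alpha\ln\operatorname{tr}Q^\alpha.$$
Note that $\Phi(Q)\ge\ln\lambda_{\max}(Q)$.

**Lemma 4.** Suppose that all points of $\mathcal E(\bar Z,Q)$ are consistent with a run. Then the next $E$ answers can be chosen so that all points of some ellipsoid $\mathcal E(\bar Z',Q')\subseteq\mathcal E(\bar Z,Q)$ are consistent with the extended run, and
$$\Phi(Q')\le\Phi(Q)+(\kappa(c)+o(1))\frac En.$$

**Proof.** *Groups of directions.* Write $Q=UDU^T$, where $U$ is orthogonal and $D$ is diagonal with nonincreasing entries. Split $D=\operatorname{diag}(D_0,D_1,\dots,D_q)$ so that $D_1,\dots,D_q$ have order $j$. Then $D_0$ has order at least $j$. For $b\ge1$, let $\pi_b=\lambda_{\max}(D_b)^\alpha$, and let $\bar\pi$ be the mean of these $q$ numbers. Since $j\pi_b\le\operatorname{tr}D_{b-1}^\alpha$,
$$qj\bar\pi\le\operatorname{tr}Q^\alpha.\tag{3}$$

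Substitute $Z=\bar Z+UD^{-1/2}Y$. The given ellipsoid becomes $\|Y\|\le q$. Let $Y_0,\dots,Y_q$ be the corresponding groups of rows of $Y$.

For a scaling $G$ we have $GX(Z)=\tilde C+\sum_{b=0}^q\tilde H_bY_b$, where $[\tilde C,\tilde H_0,\dots,\tilde H_q]$ is a nonsingular matrix of order $n$. Let $\Pi$ be the orthogonal projection whose kernel is the range of $\tilde H_0$. Put $H_b=\Pi\tilde H_b$ and $\Pi\tilde C=[C_1,\dots,C_q]$, with $r$ columns in each $C_b$. Then
$$\Pi GX(Z)=[C_1,\dots,C_q]+\sum_{b=1}^qH_bY_b.\tag{4}$$
The range of $\Pi$ is the direct sum of the column spaces $V_b$ of $[C_b,H_b]$. Each has dimension $d=j+r$.

Given $\Xi_1,\dots,\Xi_q\in\mathbb R^{j\times r}$, define $Y(\Xi_1,\dots,\Xi_q)$ as follows: $Y_0=0$, and $Y_b$ has $\Xi_b$ as its $b$-th group of $r$ columns and is zero elsewhere. For this $Y$, the matrix (4) equals
$$[B_1(\Xi_1),\dots,B_q(\Xi_q)],\qquad B_b(\Xi)=C_b+H_b\Xi.$$

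*Choice of an answer.* We maintain subsets $S_1,\dots,S_q$ of the unit ball of $\mathbb R^{j\times r}$, initially equal to the ball. Their volumes $\mu_b$ will stay above $\exp(-n^2)$. When the rule presents $G$, we shrink these sets in two steps.

First, for each $b$ we find $\tau_b>0$ and retain at least a fraction $n^{-4}$ of $S_b$ on which
$$\tau_b\le\|B_b(\Xi)\|^2\le(1+1/n)\tau_b.\tag{5}$$
To see that this is possible, let $h>0$ be the operator norm of $H_b$, let $s=\|C_b\|+h$, and let $\theta=\exp(-2n^2)$. On the unit ball, $\|B_b(\Xi)\|\le s$. If $\|C_b\|\ge2h$, then $\|B_b(\Xi)\|\ge s/3$ there. Otherwise $s\le3h$, and the condition $\|B_b(\Xi)\|\le\theta s$ confines $\Xi$ to a slab of width $6\theta$. The part of the ball in this slab has volume at most $3\theta jr\le\mu_b/2$. In both cases $\|B_b(\Xi)\|^2\in[\theta^2s^2,s^2]$ on at least half of $S_b$. This interval is covered by $O(n^3)$ intervals of the form (5), and we take the most frequent one.

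For the second step, put
$$\tau=\sum_b\tau_b,\qquad\varepsilon'=(\sqrt\varepsilon-2/n)^2,\qquad\bar c=\frac{qd\varepsilon'}{1+1/n},\qquad c_b=\frac{\bar c\,\tau}{q\tau_b}.$$
The $c_b$ have harmonic mean $\bar c=c-o(1)$. Choose $b$ by Lemma 3. Apply Lemma 2 in $V_b$, and then averaging. We obtain a unit vector $u\in V_b$ such that
$$\|u^TB_b(\Xi)\|^2\le\frac{c_b}d\|B_b(\Xi)\|^2\le\varepsilon'\tau\tag{6}$$
on at least a fraction $\exp(-\frac r2(\kappa(c_b)+\zeta(d,r)))$ of $S_b$. We retain only this part of $S_b$.

Let $w$ be the vector in the range of $\Pi$ which defines the same linear form as $u$ on $V_b$ and the zero form on the other $V_{b'}$. Then $\|w\|\ge w^Tu=1$. We answer $y=vv^T$ with $v=w/\|w\|$. By (5) and (6), whenever $\Xi_{b'}\in S_{b'}$ for all $b'$, the point $Y(\Xi_1,\dots,\Xi_q)$ satisfies
$$\|v^T\Pi GX(Z)\|\le\sqrt{\varepsilon'\tau},\qquad\|\Pi GX(Z)\|\ge\sqrt\tau.\tag{7}$$

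*Loss of volume.* Put $\ell_b=\frac2r\ln(1/\mu_b)$. Since $c_b\ge\bar c/q$, one answer increases each $\ell_b$ by $O(\ln n)$. During $E$ answers we therefore have $\ell_b=O(E\ln n)$ and $\ln(1/\mu_b)=O(n^{3/2}\ln n)<n^2$, as required.

By the choice of $b$, one answer increases $\sum_b\pi_b\ell_b$ by at most
$$\bar\pi\kappa(\bar c)+q\bar\pi\left(\zeta(d,r)+\frac{8\ln n}r\right)=(\kappa(c)+o(1))\bar\pi.\tag{8}$$

*The new ellipsoid.* After $E$ answers, choose $\Xi_b^*\in S_b$ and put $Y^*=Y(\Xi_1^*,\dots,\Xi_q^*)$. Marking the quantities of the $t$-th answer by an index $t$, set
$$P_b=I+\sum_{t=1}^E\frac{H_{tb}^TH_{tb}}{\tau_{tb}},\qquad P=\operatorname{diag}(I,P_1,\dots,P_q).$$
Consider $Y=Y^*+W$ with $\|P^{1/2}W\|\le1/n$. Then $\|Y\|\le\sqrt q+1/n\le q$, so $Y$ lies in the old ellipsoid. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_{b\ge1}H_{tb}W_b\Big\|\le\sum_{b\ge1}\sqrt{\tau_{tb}}\,\|P_b^{1/2}W_b\|\le\frac{\sqrt{\tau_t}}n.$$
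Since $\Pi_tv_t=v_t$, (4) and (7) give
$$\|v_t^TG_tX(Z)\|\le(\sqrt\varepsilon-1/n)\sqrt{\tau_t},\qquad\|G_tX(Z)\|\ge(1-1/n)\sqrt{\tau_t}.$$
These inequalities imply (2). So all the points under consideration are consistent. They form an ellipsoid $\mathcal E(\bar Z',Q')$ with
$$Q'=(qn)^2\,UD^{1/2}PD^{1/2}U^T.$$

*The estimate of $\Phi(Q')$.* By (5), every $\Xi\in S_b$ satisfies $\|P_b^{1/2}(\Xi-\Xi_b^*)\|^2\le4+8E$. Comparing volumes gives
$$\ln\det P_b\le\ell_b+j\ln(4+8E).$$
In particular, $\ln\det P_b=O(E\ln n)=o(1/\alpha)$. Since $qj\ln(4+8E)=o(E)$, (8) also gives
$$\sum_b\pi_b\ln\det P_b\le(\kappa(c)+o(1))E\bar\pi.\tag{9}$$

As $P_b\succeq I$, the ordered eigenvalues of $D_b^{1/2}P_bD_b^{1/2}$ are those of $D_b$ multiplied by factors $\exp\gamma_i$, where $\gamma_i\ge0$ and $\sum_i\gamma_i=\ln\det P_b$. Hence
$$\operatorname{tr}(D_b^{1/2}P_bD_b^{1/2})^\alpha-\operatorname{tr}D_b^\alpha\le\pi_b\sum_i(\exp(\alpha\gamma_i)-1)\le(1+o(1))\,\alpha\pi_b\ln\det P_b.$$
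Summing over $b$ and using (9) and (3), we obtain
$$\operatorname{tr}(Q')^\alpha\le(qn)^{2\alpha}\left(1+\alpha(\kappa(c)+o(1))\frac En\right)\operatorname{tr}Q^\alpha.$$
The lemma follows because $\ln(qn)=o(E/n)$. ∎

**Theorem 2.** Fix $0<c<1$. As $n\to\infty$, uniformly for $0<\delta\le\exp(-n^2)$,
$$T(\mathbb S^n_+,c/n,\delta)=(1+o(1))\,\frac{n\ln(1/\delta)}{c-1-\ln c}.$$

**Proof.** The upper bound is Lemma 1. For the lower bound, start with the empty run and the unit ball $\mathcal E(0,q^2I)$. Here $\Phi=O(n^{3/2}\ln n)$. Apply Lemma 4 repeatedly. After $T$ answers, where $T$ is a multiple of $E$, we have an ellipsoid $\mathcal E(\bar Z,Q)$ of consistent points inside the unit ball, with
$$\ln\lambda_{\max}(Q)\le o(n^2)+(\kappa(c)+o(1))\,T/n.$$

Let $\rho=\lambda_{\max}(Q)^{-1/2}\le1$. Consider the $2(n-R)$ matrices $Z$ obtained by adding $\pm\rho$ to one entry of the first column of $\bar Z$. They lie in the ellipsoid. The mean of $X(Z)X(Z)^T$ over them is consistent and equals
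$$M\begin{pmatrix}I&0\\0&\frac{\rho^2}{n-R}I\end{pmatrix}M^T,\qquad M=\begin{pmatrix}I&0\\\bar Z&I\end{pmatrix}.$$
Its trace is at most $R+1\le n$, and the operator norm of $M^{-1}$ is at most $2$. Dividing by the trace gives a consistent $x\in\Delta$ with $\lambda_{\min}(x)\ge\rho^2/(4n^2)$. Since $\ln(1/\delta)\ge n^2$, this is at least $\delta$ for some $T=(1-o(1))\,n\ln(1/\delta)/\kappa(c)$. ∎

## 5 An algorithm for scalar variables

From now on we assume $\varepsilon\le1/(3n)$, which includes the choice in [1], and $\delta\le(\varepsilon/32)^4$. All implied constants are absolute.

Let $k\ge1$. Write $x=(x_0,x')$, where $x_0$ consists of the matrix blocks and $x'\in\mathbb R^k$ of the scalar variables. Write $y=(y_0,y')$ in the same way. A scaling acts by $x\mapsto(G_0x_0G_0^T,\,d\circ x')$, where $d$ is a positive vector and $\circ$ is the componentwise product.

The next lemma chooses $d$ so as to center a weighted family of guesses for $x'$. Its second case is Sinkhorn's scaling theorem [12].

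**Lemma 5.** Let finitely many positive vectors $p\in\mathbb R^k$ have positive weights $\bar w_p$ with sum $1$. Suppose that either $0<\beta<1$ and all $M_p>0$, or $\beta=1$ and all $M_p=0$. Then there are a positive vector $d$ and numbers $\theta_p\in[0,1]$ such that
$$\sum_p\bar w_p\theta_p\frac{d\circ p}{\langle d,p\rangle}=\frac\beta k\mathbf 1,\tag{10}$$
where $\theta_p=1$ if $\langle d,p\rangle>2M_p$, and $\theta_p=0$ if $\langle d,p\rangle<2M_p$.

**Proof.** Put $d_i=\exp u_i$. The assertion is the optimality condition for the convex function
$$f(u)=\sum_p\bar w_p\ln\max\{\langle d,p\rangle,2M_p\}-\frac\beta k\sum_iu_i.$$
In the first case, let $a=\max\{0,u_1,\dots,u_k\}$. Up to an additive constant, $f(u)$ is at least $(1-\beta)a+\frac\beta k\sum_i(a-u_i)$. In the second case, $f$ is invariant under adding multiples of $\mathbf 1$, and on the hyperplane $\sum_iu_i=0$ it is at least $\max_iu_i$ minus a constant. In both cases $f$ attains its minimum. ∎

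Summing the components of (10) gives $\sum_p\bar w_p\theta_p=\beta$.

Let $\mathcal G$ be the set of vectors in $[\delta,1]^k$ whose components are integer powers of $3/4$. Then $\ln|\mathcal G|=O(k\ln\ln(1/\delta))$. Each guess $p\in\mathcal G$ carries a weight $w_p$ and its own estimate $M_p$ of the trace of the scaled matrix part.

**Algorithm 1.** Set $w_p:=1$ for all $p\in\mathcal G$. If $N=0$, set $\beta:=1$ and all $M_p:=0$. Otherwise set $\beta:=1/(8N)$, $\sigma:=1/(N\varepsilon)$, $G_0:=I$ and all $M_p:=1$. While there are guesses left, repeat:

1. Apply Lemma 5 to the remaining guesses with their normalized weights.
2. Call the basic procedure with the scaling given by $G_0$ and $d$. Stop if it returns a solution. Otherwise let $y$ be its answer.
3. If $\operatorname{tr}y'\ge3/4$, delete every $p$ with $\theta_p>0$ and
$$\psi_p:=\frac{\langle y',d\circ p\rangle}{\langle d,p\rangle}>\frac2{3k}.$$
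4. If $\operatorname{tr}y'<3/4$, set $G_0:=(I+\sigma y_0)^{1/2}G_0$. For each $p$ with $\theta_p<1$, multiply $M_p$ by $1+3/N$. For each $p$ with $\theta_p=1$, multiply $M_p$ by $1+\sigma$ and $w_p$ by $1+1/k$.

**Lemma 6.** Let a run of Algorithm 1 be consistent with some $x\in\Delta$ with $\lambda_{\min}(x)\ge\delta$. If $N=0$, its length is $O(n^2\ln\ln(1/\delta))$. If $k\ge3000N>0$, its length is
$$O\left(\frac{N\ln(1/\delta)}{\ln(1/(N\varepsilon))}+Nk^2\ln\ln(1/\delta)\right).\tag{11}$$

**Proof.** Take $p^*\in\mathcal G$ with $x'\le p^*\le\frac43x'$. Let $m=\operatorname{tr}(G_0x_0G_0^T)$, with $m=0$ if $N=0$. We show by induction that $p^*$ is never deleted and that $m\le M_{p^*}$. Both statements hold initially. By (1),
$$\langle y_0,G_0x_0G_0^T\rangle+\langle y',d\circ x'\rangle\le\varepsilon\big(M_{p^*}+\langle d,p^*\rangle\big).\tag{12}$$
In Step 3, if $\theta_{p^*}>0$, then $M_{p^*}\le\langle d,p^*\rangle/2$. So (12) gives $\psi_{p^*}\le2\varepsilon\le2/(3k)$, and $p^*$ is kept.

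In Step 4, $m$ increases by $\sigma\langle y_0,G_0x_0G_0^T\rangle$. This is always at most $\sigma m$. If $\theta_{p^*}<1$, then $\langle d,p^*\rangle\le2M_{p^*}$, and by (12) the increase is at most $3M_{p^*}/N$. This completes the induction.

In Step 3, (10) gives $\sum_p\bar w_p\theta_p\psi_p\ge3\beta/(4k)$. The guesses that are kept contribute at most $2\beta/(3k)$ to this sum, and $\theta_p\psi_p\le1$. Hence at least a fraction $\beta/(12k)$ of the weight is deleted. If $N=0$, Step 4 never occurs, so the length of the run is at most $12n\ln|\mathcal G|$.

Now let $k\ge3000N>0$. Let $T_1$ and $T_2$ count the executions of Steps 3 and 4, and let $T_3$ count the executions of Step 4 with $\theta_{p^*}=1$. Step 4 multiplies the total weight by at most $1+\beta/k$. The weight of $p^*$ is $(1+1/k)^{T_3}\ge\exp(T_3/(2k))$. Comparing it with the total weight, we get
$$\frac{T_3}2+\frac{\beta T_1}{12}\le k\ln|\mathcal G|+\beta T_2.\tag{13}$$

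On the other hand,
$$\delta^N(1+\sigma/4)^{T_2}\le\det(G_0x_0G_0^T)\le M_{p^*}^N\le\exp(3T_2)(1+\sigma)^{NT_3}.$$
Since $\sigma\ge9000$, we have $\ln(1+\sigma/4)-3\ge\frac12\ln(1+\sigma)$. Therefore
$$T_2\le\frac{2N\ln(1/\delta)}{\ln\sigma}+2NT_3.$$
Together with (13) and $\beta=1/(8N)$, this yields
$$T_2\le\frac{4N\ln(1/\delta)}{\ln\sigma}+8Nk\ln|\mathcal G|,\qquad T_1\le12T_2+96Nk\ln|\mathcal G|.$$
These bounds give (11). ∎

## 6 Application to products of cones

**Theorem 3.** Let $N>0$, $\varepsilon\le1/(3n)$ and $\delta\le(\varepsilon/32)^4$. Then $T(K,\varepsilon,\delta)$ is bounded above by (11) and below by a positive constant multiple of its first term. In particular, for all sufficiently small $\delta$,
$$T(K,\varepsilon,\delta)=\Theta\left(\frac{N\ln(1/\delta)}{\ln(1/(N\varepsilon))}\right).$$

**Proof.** If $k\ge3000N$, the upper bound is Lemma 6. Otherwise $n=O(N)$, and it follows from Lemma 1 because $\kappa(c)\ge\frac13\ln(1/c)$ for $c\le1/3$.

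For the lower bound, let $\xi$ range over the unit ball of $\mathbb R^N$. Split it into parts $\xi_s$ according to the matrix blocks, and extend it by zeros in the scalar blocks. The candidates are
$$x_\xi=\operatorname{diag}(\xi_1\xi_1^T,\dots,\xi_l\xi_l^T)+2\delta I.$$
They have trace at most $2$, so after normalization their minimum eigenvalues are at least $\delta$. Given a scaling $G$, put $B=GG^T$. For a unit vector $v$ supported in one block and the answer $y=vv^T$, inequality (1) for $x_\xi$ is
$$(v^TG\xi)^2+2\delta\,v^TBv\le\varepsilon\big(\|G\xi\|^2+2\delta\operatorname{tr}B\big).\tag{14}$$

Take $J\ge N/8$ mutually orthogonal planes, each inside a matrix block. Choose one of them uniformly, and then $v$ uniformly on its unit circle. For a fixed $\xi\ne0$, let $a_i$ be the share of $\|G\xi\|^2$ lying in the $i$-th plane, so that $\sum_ia_i\le1$. For a uniform angle $\phi$ and $0\le t\le1$, we have $\Pr[|\cos\phi|\le t]\ge2t/\pi$. By Jensen's inequality,
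$$\Pr\left[(v^TG\xi)^2\le\frac\varepsilon2\|G\xi\|^2\right]\ge\frac2{\pi J}\sum_i\sqrt{\frac{\varepsilon}{\varepsilon+2a_i}}\ge\frac2\pi\sqrt{\frac{J\varepsilon}{J\varepsilon+2}}\ge\frac{\sqrt{N\varepsilon}}8=:\eta.\tag{15}$$

Fix an orthonormal eigenbasis of each matrix block of $B$. Call an eigenvector *light* if its eigenvalue is at most $\varepsilon\operatorname{tr}B$.

Suppose first that there are at least $N/8$ disjoint pairs of light eigenvectors, each pair lying in one block. We use the planes they span. Then the event in (15) implies (14).

Otherwise there are fewer than $N/4+N/2$ light eigenvectors, because there are at most $N/2$ matrix blocks. We then use any $\sum_s\lfloor n_s/2\rfloor\ge N/3$ orthogonal planes inside the blocks, after discarding all $\xi$ with
$$\varepsilon\|G\xi\|^2<4\delta\operatorname{tr}B.$$
For the remaining $\xi$, the event in (15) again implies (14).

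In this second case the matrix blocks of $G$ have $h>N/4$ singular values whose squares exceed $\varepsilon\operatorname{tr}B$. The projection of a discarded $\xi$ onto the corresponding right singular vectors has norm less than $2\sqrt\delta/\varepsilon<1$. The product of the unit balls of $\mathbb R^h$ and $\mathbb R^{N-h}$ lies in a ball of radius $\sqrt2$. So the discarded volume is at most
$$2^{N/2}(2\sqrt\delta/\varepsilon)^{N/4}=(8\sqrt\delta/\varepsilon)^{N/4}\le\tfrac12\delta^{N/16}.$$

Thus, as long as the consistent candidates have volume at least $\delta^{N/16}$, averaging gives an answer that retains at least a fraction $\eta/2$ of them. We obtain a run of length at least $N\ln(1/\delta)/(16\ln(2/\eta))$. Finally, $\ln(2/\eta)=O(\ln(1/(N\varepsilon)))$ because $N\varepsilon\le1/3$. ∎

It remains to consider the simplex.

**Theorem 4.** Let $n\ge2$ and $\varepsilon\le1/(3n)$. For all sufficiently small $\delta$,
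$$T(\mathbb R^n_+,\varepsilon,\delta)=\Theta\big(n^2\ln\ln(1/\delta)\big).$$

**Proof.** The upper bound is Lemma 6. For the lower bound, let
$$L=\left\lfloor\frac{\ln(1/(n\delta))}{\ln(1/\varepsilon)}\right\rfloor\ge2n^2.$$
To $z\in\{0,\dots,L-1\}^n$ we associate the point of $\Delta$ proportional to $(\varepsilon^{z_1},\dots,\varepsilon^{z_n})$. Its components are at least $\delta$.

For a scaling with $G_{ii}^2=\varepsilon^{g_i}$, call $i$ *leading* for $z$ if $z_i+g_i<1+\min_j(z_j+g_j)$. If $i$ is not leading, then $z$ is consistent with taking the $i$-th unit vector as the answer. If $i$ and $j$ are both leading, then $z_i-z_j$ has one of at most two values determined by the scaling.

We maintain a nonempty set $S$ of consistent $z$ and an index set $J$ such that the coordinates in $J$ determine each element of $S$. The density $|S|/L^{|J|}$ is then at most $1$. Initially $S$ and $J$ are full and the density is $1$. While $|J|>n/2$, we perform one of two operations.

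1. If, for some distinct $i,j\in J$, the difference $z_i-z_j$ is constant on at least a fraction $1/(2n^2)$ of $S$, we restrict $S$ to that part and remove $i$ from $J$. The density is multiplied by at least $L/(2n^2)$.

2. Otherwise we answer the next call. The number $\nu$ of leading indices in $J$ satisfies $\nu\le1+\binom\nu2$, so its mean over $S$ is at most $1+\binom n2/n^2\le3/2$. Some $i\in J$ is therefore leading on at most a fraction $3/(2|J|)\le\min\{3/4,3/n\}$ of $S$. We answer with the $i$-th unit vector and delete that part of $S$. The density is multiplied by at least $\exp(-6/n)$.

The process can stop only after at least $n/2$ operations of the first kind. If it stops after $T$ answers, then $(L/(2n^2))^{n/2}\exp(-6T/n)\le1$, that is,
$$T\ge\frac{n^2}{12}\ln\frac L{2n^2}.$$
For small $\delta$ this is $\Omega(n^2\ln\ln(1/\delta))$. ∎

We now compare these bounds with [1], where $c=\ln(4/3)$ and the number of scalings is at most $n\ln(1/(n\delta))/\ln(3/2)$. For this $c$ we have $\exp\kappa(c)\approx1.705$. By Theorem 2, for one large matrix variable and small $\delta$, the factor $3/2$ can be raised to this value and no further. The bound of [1] is thus about $1.32$ times the optimum. If instead $N$ is fixed and many scalar variables are added, Theorem 3 replaces the coefficient $\Theta(n)$ of $\ln(1/\delta)$ by $\Theta(N/\ln n)$.

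*Remark.* The stopping test in [1] certifies the stronger inequality $\langle y,x\rangle\le\varepsilon\|x\|$, although the analysis there uses only (1). Since $\|x\|\ge n^{-1/2}$ on $\Delta$, the stronger inequality follows from (1) with $\varepsilon/\sqrt n$ in place of $\varepsilon$. By Theorems 3 and 4, using it can save at most a factor $O(\ln n)$ for small $\delta$. The exact constants in Theorems 1 and 2 refer to (1).

## 7 Summary

We have determined, for small $\delta$, how many valid inequalities a deterministic projective algorithm needs over any product of positive semidefinite cones. For one large matrix variable, the determinant gives the exact leading constant, and neither memory nor more general transformations improve it. Scalar variables contribute only a term that is doubly logarithmic in $1/\delta$, whose exact order we have found for the simplex. Algorithm 1 keeps a number of guesses exponential in the number of scalar variables, and we do not know whether its bound can be attained in polynomial time.
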